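# Oracle complexity of hot-starting in two-stage unit-commitment

Claude

*Autonomous unpublished manuscript*

**Abstract** In the Lagrangian decomposition of two-stage unit-commitment, the dual problems of all scenarios share one nonsmooth function and differ by a linear term. Cuts computed for one scenario can therefore hot-start the others. We determine how much this can save on a prescribed list of scenarios, each to be solved to accuracy $\varepsilon$. We consider the worst case over convex Lipschitz functions given by a first-order oracle, with bounded multipliers and unlimited memory. The answer is governed by the fat-shattering dimension $\kappa$ of convex Lipschitz functions on the list, at a margin of order $\varepsilon$. If the scenarios lie in an affine space of dimension $k$ and the dual dimension is at least $k+\varepsilon^{-2}$, every randomized algorithm needs $\Omega(\kappa/\varepsilon^2)$ oracle calls. Treating first the scenario with the largest gap attains this bound up to a factor depending only on $k$. Treating the scenarios in random order attains it for any $k$, up to a logarithmic factor and a constant change of margin. Treating them by increasing load can be quadratically worse.

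**Keywords** stochastic unit-commitment, price decomposition, bundle methods, hot-starting, oracle complexity, fat-shattering dimension

**Mathematics Subject Classification (2000)** 90C15 · 90C25 · 90C60

## 1 Introduction

A generation company that may revise its schedule during the day faces a two-stage problem whose recourse is itself a unit-commitment problem. In the decomposition method of van Ackooij and Malick [26], each iteration solves the Lagrangian dual of this recourse problem for every scenario. The method is affordable because the expensive part of the dual function does not depend on the scenario, so that its linearizations can be kept. In [26, Table 2], the average number of oracle calls per scenario and iteration falls from 5.88 to 3.73 when the number of scenarios grows from 50 to 250.

This observation is not analyzed in [26]. Reuse of information across scenarios is common in stochastic programming [2, 12, 20, 23], but we know of no result that gives the least possible cost of a given list of scenarios. Which property of the list decides this cost? Could some other way of sharing information do much better than keeping the cuts?

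In this paper, we answer both questions in the black-box model with bounded multipliers. Let $B$ be a list of $S$ scenarios in $\mathbb R^d$, lying in an affine space of dimension $k\ge1$. Let $\kappa(B,\gamma)$ be the largest number of scenarios at which we can place 1-Lipschitz affine functions so that each one exceeds all the others by $\gamma$ at its own scenario. For a normalized accuracy $\varepsilon\le1/4$, we prove the following, where $C$ is an absolute constant.

- Every randomized algorithm needs, in the worst case, at least $\frac16\kappa(B,8\varepsilon)\min\{d-k,\lfloor 1/(16\varepsilon^2)\rfloor\}$ oracle calls on average (Theorem 1).
- With hot-starting in random order, at most $Cn\log(eS/n)$ scenarios need any call on average, where $n=\kappa(B,\varepsilon/3)$ (Theorem 2).
- With hot-starting by largest gap, at most $(Ck)^{k/2}\kappa(B,8\varepsilon)$ scenarios need any call (Theorem 3).

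One scenario costs $O(\varepsilon^{-2})$ calls. Hence, for fixed $k$ and $d\ge k+\varepsilon^{-2}$, the complexity of *every* list is of the exact order $\kappa(B,8\varepsilon)/\varepsilon^2$. This is the regime of a fixed time horizon and a large number of units.

The paper is organized as follows. Section 2 sets the model and discusses earlier work. Section 3 describes the algorithm and shows on a small example that the order of the scenarios matters. Section 4 proves the three theorems, and section 5 estimates $\kappa$ for two kinds of load models.

## 2 Second-stage dual problems: notation, assumptions, and earlier work

### 2.1 One function for all scenarios

We use the notation of [26]. Given a first-stage schedule $x$ and a load $D(\xi)\in\mathbb R^T$, the recourse problem is
$$
\min\{f(y):\ y\in X^1,\ Py=Px,\ s^d\le D(\xi)-Ay\le s^u\}.
$$
Here the compact set $X^1$ gathers the technical constraints of the units, and the $\ell$ equations $Py=Px$ fix past production. We relax the coupling constraints, and merge the multipliers of the two load inequalities into one free vector. The dual function at a price $\lambda\in\mathbb R^d$, with $d=\ell+T$, is then
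$$
\theta_b(\lambda)=\langle b,\lambda\rangle-F(\lambda),\qquad b=(Px,D(\xi)),
$$
where
$$
F(\lambda)=\max_{y\in X^1,\ s^d\le s\le s^u}\ \langle\lambda,(Py,Ay+s)\rangle-f(y).
$$
The convex function $F$ depends on neither $x$ nor $\xi$. An *oracle call* solves the unit subproblems at one price, and returns $F(\lambda)$ with a subgradient.

We identify a scenario with its vector $b$. One first-stage iteration produces a list $B=(b_1,\dots,b_S)$, possibly with repetitions. This list lies in an affine space of dimension $k\ge1$, and we can take $k\le T$ however many units there are.

### 2.2 Assumptions

We denote by $|\cdot|$ the Euclidean norm (or the cardinality of a set), by $\mathbb B$ the unit ball, and by $C$ absolute constants that may change from line to line. We make four assumptions.

- Bounded prices: after scaling, prices are sought in $\mathbb B$. We set
$$
\varphi(b):=\max_{\lambda\in\mathbb B}\theta_b(\lambda).
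$$
This is the convexified recourse cost of [26, Proposition 1] when some optimal multiplier lies in $\mathbb B$, and a lower bound on it otherwise.
- Bounded data: after translation and scaling, $B\subset\mathbb B$ and $F$ is 2-Lipschitz. We call such a convex $F$ *admissible*. The tolerance satisfies $0<\varepsilon\le 1/4$.
- Black box: an algorithm knows $B$, accesses $F$ only through the oracle, and may store all the answers. Only oracle calls are counted.
- Solver: we have a routine that solves one scenario to certified accuracy $\varepsilon/8$, in the sense of section 3.1, within $q$ calls. It may use all past information, but it does not know the order of the scenarios to come.

The *complexity* $Q(B,\varepsilon)$ is the least worst-case expected number of calls of a randomized algorithm that returns, with probability at least $2/3$, prices $\lambda_j\in\mathbb B$ with
$$
\theta_{b_j}(\lambda_j)\ge\varphi(b_j)-\varepsilon\qquad\text{for } j=1,\dots,S.
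$$
The worst case is taken over admissible functions and their subgradient oracles. The list $B$ is fixed.

### 2.3 What existing analyses provide

For one scenario, the level bundle method needs $O(\varepsilon^{-2})$ calls [17] and the center of gravity method needs $O(d\log(1/\varepsilon))$ calls [22]. Lower bounds for randomized algorithms are given in [4, 22]. Our lower bound uses the sign-guessing argument of Braun, Guzmán and Pokutta [4], with one string of signs per scenario. Fat-shattering dimension was introduced in [14], and that of *linear* functions was related to the complexity of a single convex problem in [25].

In stochastic programming, information is shared by bunching [2], by stochastic decomposition [12], by inexact bundle methods [23], and by warm starts from related problems [8, 15]. The adaptive oracles of Mazzi et al. [20] bound unsolved subproblems from both sides by means of solved ones, as in our section 3.1. These works give convergence results or numerical evidence. The bounds of [16] concern the number of training instances needed to learn a warm start.

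The closest quantitative results are geometric. In fixed dimension, a convex Lipschitz function on a full ball can be approximated with $O(\varepsilon^{-k/2})$ pieces [5, 10]. On an interval, the sandwich algorithm attains this order [24]; see [9] for guarantees on individual curves. Random insertion for approximate convex hulls in the plane is studied in [3]. Har-Peled, Jones and Rahul [11] classify given points against an unknown convex body in dimensions two and three, with a number of queries controlled by the largest subset in convex position, up to a logarithm. Our $\kappa$ is an analogue of their parameter, with a margin and in any dimension.

## 3 Hot-started approach to a list of scenarios

### 3.1 Bounds supplied by the bundle

The *bundle* is the set of oracle answers obtained so far, at prices $\lambda^1,\lambda^2,\ldots\in\mathbb B$. Let $\check F\le F$ be the maximum of its linearizations. For every $b$, it provides the bounds
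$$
\underline\varphi(b):=\max_i\theta_b(\lambda^i)\ \le\ \varphi(b)\ \le\ \overline\varphi(b):=\max_{\lambda\in\mathbb B}\ \langle b,\lambda\rangle-\check F(\lambda).
$$
For an empty bundle these bounds are $-\infty$ and $+\infty$. Otherwise both are convex and 1-Lipschitz in $b$, and they can only improve when the bundle grows. We call $\overline\varphi(b)-\underline\varphi(b)$ the *gap* of $b$.

To *solve* $b_j$ means to enlarge the bundle until the gap of $b_j$ is at most $\varepsilon/8$. If $\lambda_j$ is the best price for $b_j$ at that moment, then from that moment on
$$
\underline\varphi(b)\ge\varphi(b_j)+\langle\lambda_j,b-b_j\rangle-\frac\varepsilon8\quad\text{for all } b,
\qquad
\overline\varphi(b_j)\le\varphi(b_j)+\frac\varepsilon8. \tag{1}
$$

Any deterministic method whose best query is $\varepsilon/8$-optimal for every admissible function also closes the gap. Indeed, the model built from its own answers is admissible and can return the same answers, so the best query is $\varepsilon/8$-optimal for that model too. By [17, 22], we may therefore take
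$$
q\le C\min\{\varepsilon^{-2},\ d\log(1/\varepsilon)\}. \tag{2}
$$

### 3.2 Description of the algorithm

**Step 0 (Initialization)** Start from any bundle, possibly empty. All indices are untreated.

**Step 1 (Selection)** Choose an untreated index $j$, either uniformly at random (rule R) or with the largest gap (rule G).

**Step 2 (Screening)** If the gap of $b_j$ is at most $\varepsilon$, go to Step 4.

**Step 3 (Solution)** Solve $b_j$, and keep all the oracle answers in the bundle.

**Step 4 (Stopping test)** Mark $j$ as treated. If an untreated index remains, return to Step 1. Otherwise return, for each scenario, its best price in the bundle.

*Correctness and cost.* A treated scenario keeps a gap of at most $\varepsilon$, so the output is always correct. The number of calls is at most $q$ times the number of solved scenarios.

*Choice of rule.* Rule R needs no knowledge of future scenarios. Rule G needs the whole list and evaluates all its gaps, which takes computation but no oracle call.

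### 3.3 Illustration on a small example

Take $d=1$ and a single unit with production $y\in[-1,1]$ and cost $y^2/2$. Then $F(\lambda)=\lambda^2/2$ on $[-1,1]$, and the solver can close the gap of a load $b$ with one call at $\lambda=b$. Let the loads be the multiples of $3\varepsilon$ in $[0,1/2]$, so that $S$ is of order $1/\varepsilon$.

It is tempting to treat the loads in increasing order, so that each one follows a close neighbour. If $a$ is the largest load solved so far and $b>a$, then
$$
\overline\varphi(b)=b-a+a^2/2,\qquad \underline\varphi(b)=ab-a^2/2 .
$$
The gap is $(b-a)(1-a)\ge3\varepsilon/2$, so all $S$ scenarios have to be solved. In contrast, Theorems 2 and 3 and Proposition 2 show that rule R solves $O(\sqrt S\log S)$ scenarios on average and that rule G solves $O(\sqrt S)$.

## 4 Complexity analysis

### 4.1 Exposed scenarios

**Definition 1** A finite set $E\subset\mathbb R^d$ is *$\gamma$-exposed* if there are heights $h_b\in\mathbb R$ and slopes $\mu_b\in\mathbb B$ such that
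$$
h_{b'}\ge h_b+\langle\mu_b,b'-b\rangle+\gamma\qquad\text{for all distinct } b,b'\in E. \tag{3}
$$
We denote by $\kappa(B,\gamma)\ge1$ the largest size of a $\gamma$-exposed subset of $B$.

Taking maxima of the functions $h_b+\gamma+\langle\mu_b,\cdot-b\rangle$ shows that $\kappa(B,\gamma)$ is the fat-shattering dimension, at scale $\gamma/2$, of 1-Lipschitz convex functions on $B$. We only use Definition 1. Adding (3) to the same inequality with $b$ and $b'$ exchanged gives
$$
\langle\mu_b-\mu_{b'},b-b'\rangle\ge2\gamma. \tag{4}
$$

The next two lemmas say that, when $\kappa$ is small, information on a typical scenario is useful for many others. The first one concerns prices, and the second one concerns cuts.

**Lemma 1 (Sharing prices)** *Let $J$ be a nonempty set of indices, with heights $h_j\in\mathbb R$ and slopes $\mu_j\in\mathbb B$. For $i,j\in J$, possibly equal, draw an arc $j\to i$ when*
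$$
h_i<h_j+\langle\mu_j,b_i-b_j\rangle+\gamma .
$$
*Then the average out-degree is at least $|J|/(2\kappa(B,\gamma))$.*

*Proof* Let $\delta$ be the average out-degree. Every vertex has a loop, so the underlying simple graph has average degree at most $2(\delta-1)$. By Turán's theorem [1], it has an independent set of size at least $|J|/(2\delta-1)$. Two indices with the same scenario are adjacent. Hence the scenarios of an independent set are distinct, and they satisfy (3). □

For a set $J$ of indices, let $\operatorname{cl}_\gamma(J)$ be the set of indices $j$ for which there are convex weights $(\alpha_i)_{i\in J}$ with
$$
\sum_{i\in J}\alpha_i\varphi(b_i)+\Big|b_j-\sum_{i\in J}\alpha_ib_i\Big|\le\varphi(b_j)+\gamma .
$$
This set contains $J$, and it does not depend on the bundle. Since $\overline\varphi$ is convex and 1-Lipschitz, (1) shows that, once all the scenarios of $J$ are solved,
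$$
\overline\varphi(b_j)\le\varphi(b_j)+\gamma+\varepsilon/8\qquad\text{for all } j\in\operatorname{cl}_\gamma(J). \tag{5}
$$

**Lemma 2 (Sharing cuts)** *Let $n=\kappa(B,\gamma)$. Every set $Z$ of indices has a subset $J$ with $|J|\le4n$ and $|Z\cap\operatorname{cl}_\gamma(J)|\ge\frac34|Z|$.*

*Proof* Consider a set $K$ of at least two indices, and call $j\in K$ exceptional if $j\notin\operatorname{cl}_\gamma(K\setminus\{j\})$. Write the norm as a maximum over $\mathbb B$ and apply the minimax theorem. For each exceptional $j$, this gives $\mu_j\in\mathbb B$ with
$$
\varphi(b_i)>\varphi(b_j)+\langle\mu_j,b_i-b_j\rangle+\gamma\qquad\text{for all } i\in K\setminus\{j\}.
$$
The exceptional scenarios are thus distinct and $\gamma$-exposed, so there are at most $n$ of them.

If $|Z|\le4n$, take $J=Z$. Otherwise, draw $4n+1$ distinct elements of $Z$ at random, and let $J$ consist of the first $4n$. By symmetry, the last one is exceptional with probability at most $n/(4n+1)<1/4$. For some choice of $J$, at most a quarter of $Z\setminus J$ therefore lies outside $\operatorname{cl}_\gamma(J)$. □

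This is the sampling argument of Clarkson [7].

### 4.2 A lower bound for all algorithms

We show that the work on exposed scenarios cannot be shared. The hard problems of all these scenarios are placed in the same few directions, so the dimension need not grow with their number.

**Theorem 1 (Lower bound)** *If $B$ lies in an affine space of dimension $k$, then*
$$
Q(B,\varepsilon)\ \ge\ \frac16\,\kappa(B,8\varepsilon)\,r,\qquad r:=\min\Big\{d-k,\ \Big\lfloor\frac1{16\varepsilon^2}\Big\rfloor\Big\}.
$$

*Proof* We may assume $r\ge1$. Renumber the scenarios so that $b_1,\dots,b_n$ are $8\varepsilon$-exposed, with $n=\kappa(B,8\varepsilon)$, heights $h_j$ and slopes $\mu_j$. Let $V$ be the direction of the affine space. Projecting the slopes, we may assume $\mu_j\in V$. Choose orthonormal vectors $e_1,\dots,e_r$ in $V^\perp$. For independent uniform signs $\sigma_{jt}$, set
$$
F_\sigma(\lambda)=\max_{j\le n,\ t\le r}\ \langle b_j+\sigma_{jt}e_t,\lambda\rangle-h_j/2 .
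$$
This function is admissible. It corresponds to a single unit with $nr$ possible schedules.

*Good prices reveal the signs.* The price
$$
\hat\lambda_i=\tfrac12\mu_i-2\varepsilon\sum_{t}\sigma_{it}e_t
$$
has norm at most $\frac12+2\varepsilon\sqrt r\le1$. It satisfies
$$
\theta_{b_i}(\hat\lambda_i)=\min_{j,t}\ \tfrac12\big(h_j-\langle\mu_i,b_j-b_i\rangle\big)+2\varepsilon\sigma_{jt}\sigma_{it}.
$$
The terms with $j=i$ equal $h_i/2+2\varepsilon$. By (3), the other terms are at least $h_i/2+4\varepsilon-2\varepsilon$. Hence $\varphi(b_i)\ge h_i/2+2\varepsilon$.

On the other hand, $\theta_{b_i}(\lambda)\le h_i/2-\sigma_{it}\langle e_t,\lambda\rangle$ for all $\lambda$ and $t$. An $\varepsilon$-optimal price for $b_i$ thus satisfies $\sigma_{it}\langle e_t,\lambda\rangle\le-\varepsilon$ for every $t$. A correct output therefore determines all $nr$ signs.

*A call reveals few signs.* At a query $\lambda$, the oracle sorts the pairs $(j,t)$ by decreasing value of
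$$
\langle b_j,\lambda\rangle-h_j/2+|\langle e_t,\lambda\rangle| ,
$$
with a fixed rule for ties. It inspects the signs in this order, until it finds one with $\sigma_{jt}\langle e_t,\lambda\rangle\ge0$ or the list ends. The displayed value bounds the piece $(j,t)$ from above, with equality at the pair where the search stops. Hence $F_\sigma(\lambda)$ is attained by an inspected piece, and the oracle returns the first such piece.

The answers depend only on inspected signs, so the other signs remain independent and uniform given the past. Each newly inspected sign stops the search with probability at least $1/2$. The expected total number of inspected signs is therefore at most twice the expected number of calls.

Let $p$ be the probability that all signs are inspected. If one is not, the output is correct with conditional probability at most $1/2$. Thus $p+(1-p)/2\ge2/3$, that is, $p\ge1/3$. At least $nr/3$ signs are inspected on average, which takes at least $nr/6$ calls on average. □

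### 4.3 Random order

**Theorem 2 (Random order)** *Let $n=\kappa(B,\varepsilon/3)$. For every admissible $F$ and every solver satisfying the assumptions of section 2.2, the expected number of scenarios solved under rule R is at most $Cn\log(eS/n)$.*

*Proof* We condition on the internal randomness of the solver and of the oracle, if any. Put $\gamma=\varepsilon/3$, so that $\gamma+\varepsilon/8<\varepsilon/2$. Among the indices whose current gap exceeds $\varepsilon$, define

- $U^-$ as the set of those with $\varphi(b_j)-\underline\varphi(b_j)>\varepsilon/2$;
- $U^+$ as the set of those with $\overline\varphi(b_j)-\varphi(b_j)>\varepsilon/2$.

Both sets shrink with time and contain only untreated indices. A scenario is solved exactly when its index belongs to $U^-\cup U^+$ at the time it is drawn. We count the two kinds of draws separately.

*Draws from $U^-$.* Fix the history before a draw. For each $j\in U^-$, let $\lambda_j$ be the price that the solver would produce if $j$ were drawn next. Apply Lemma 1 to $J=U^-$, with heights $\varphi(b_j)$ and slopes $\lambda_j$. If $j\to i$ and $j$ is drawn, then (1) gives
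$$
\underline\varphi(b_i)>\varphi(b_i)-\gamma-\varepsilon/8,
$$
so $i$ leaves $U^-$. Given that the next draw falls in $U^-$, it is uniform in $U^-$. It therefore removes on average at least a fraction $1/(2n)$ of this set.

After $N$ such draws, the expected size of $U^-$ is at most $Se^{-N/(2n)}$, and each further draw from $U^-$ removes at least one index. Taking $N=\lceil2n\log(S/n)\rceil$ bounds the expected number of these draws by $N+n$.

*Draws from $U^+$.* Lemma 2 cannot simply be applied to a random sample, because screened scenarios add no cuts. We combine it with a compression argument in the manner of [18].

Put $M=1000n$ and divide the run into phases. Let $U_0$ be the set $U^+$ at the start of a phase, and let $u=|U_0|$. The phase ends when $\min\{M,u\}$ elements of $U_0$ have been treated. Let $U_1$ be the set $U^+$ at that time. We claim that, conditionally on the past of the phase,
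$$
\mathbb E|U_1|\le\tfrac23u. \tag{6}
$$

If $u\le M$, then $U_1$ is empty. Assume $u>M$, and write $p=\mathbb E|U_1|/u$. The elements $z_1,\dots,z_M$ of $U_0$ drawn during the phase form a uniform sample without replacement. Let $Z$ be the set of those that still belong to $U^+$ when drawn; they are all solved. Each $z_i$ is uniform among the untreated elements of $U_0$. These include the current $U^+$, which includes $U_1$. Hence $\mathbb P(z_i\in Z)\ge p$, and
$$
\mathbb E|Z|\ge pM. \tag{7}
$$

Now fix a set $I\subset\{1,\dots,M\}$ of at most $4n$ positions, and condition on $z_I=\{z_i:i\in I\}$. The number of positions $i\notin I$ with $z_i\in\operatorname{cl}_\gamma(z_I)$ is hypergeometric. Since $z_I\subset\operatorname{cl}_\gamma(z_I)$, its mean is at most $M|U_0\cap\operatorname{cl}_\gamma(z_I)|/u$. By Hoeffding's inequality for sampling without replacement [13], it exceeds its mean by $M/8$ with probability at most $e^{-M/32}$.

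There are at most $(eM/4n)^{4n}\le e^{26.1n}$ sets $I$, while $M/32=31.25n$. So, outside an event of probability at most $e^{-5}<0.01$, no set $I$ has such an excess.

Outside this event, take the set $J\subset Z$ given by Lemma 2. It is of the form $z_I$, and by (5) the set $\operatorname{cl}_\gamma(J)$ is disjoint from $U_1$. Therefore
$$
\tfrac34|Z|\ \le\ 4n+\frac M8+M\Big(1-\frac{|U_1|}u\Big).
$$
On the exceptional event we use $|Z|\le M$. Taking expectations and using (7), we get
$$
\tfrac34p\le0.004+0.125+0.01+1-p,
$$
which proves (6).

Each phase contains at most $M$ draws from $U^+$. After $N$ phases, the expected size of $U^+$ is at most $(2/3)^NS$. Taking $N=\lceil3\log(S/n)\rceil$ bounds the expected number of these draws by $MN+n$. □

### 4.4 Largest gap first

Under rule G, we will see that the solved scenarios satisfy an inequality of the form (4). This is weaker than (3), since the whole margin of a pair may lie on one of its two sides. The next proposition restores a two-sided margin, and even enlarges it. To do so, it changes the heights, and replaces each price by an average of nearly optimal prices. The averaging is the one underlying the entropic barrier of Bubeck and Eldan [6].

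We use three standard facts [19, section 5]. Linear images of log-concave laws are log-concave. A log-concave law on $\mathbb R$ with standard deviation $s$ has density at most $1/s$. It also has mass at least $1/e$ on each side of its mean.

**Proposition 1 (From one-sided to two-sided margins)** *Let $E\subset\mathbb R^k$ be finite and nonempty. Assume that numbers $a_b$ and vectors $\mu_b\in\mathbb B$ satisfy, for all distinct $b,b'\in E$,*
$$
a_{b'}\ge a_b+\langle\mu_b,b'-b\rangle-\varepsilon,\qquad \langle\mu_b-\mu_{b'},b-b'\rangle\ge\varepsilon/8. \tag{8}
$$
*Then $|E|\le(Ck)^{k/2}\,\kappa(E,8\varepsilon)$.*

*Proof* Let $G(\mu)=\max_{b\in E}\langle b,\mu\rangle-a_b$. For $b\in E$, set
$$
h_b=\varepsilon\log\int_{\mathbb B}e^{(\langle b,\mu\rangle-G(\mu))/\varepsilon}\,d\mu .
$$
Let $\rho_b$ be the probability density on $\mathbb B$ proportional to the integrand, and let $\bar\mu_b\in\mathbb B$ be its mean. This density is log-concave. The function $\langle b,\cdot\rangle-G$ is at most $a_b$ everywhere, and by (8) it is at least $a_b-\varepsilon$ at $\mu_b$. Hence
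$$
\rho_b(\mu_b)\ge e^{-1}\sup\rho_b. \tag{9}
$$
We apply Lemma 1 with heights $h_b$, slopes $\bar\mu_b$ and $\gamma=8\varepsilon$. It suffices to bound every out-degree by $(Ck)^{k/2}$.

*Normalization.* Fix $b$. Write $\mu=\bar\mu_b+Lz$, with $L$ invertible and chosen so that $z$ has mean zero and identity covariance under $\rho_b$. Denote the density of $z$ by $p$. For $b'\in E$, put
$$
v_{b'}=L^\top(b'-b)/\varepsilon,\qquad z_{b'}=L^{-1}(\mu_{b'}-\bar\mu_b).
$$
The definition of the heights gives
$$
h_{b'}-h_b-\langle\bar\mu_b,b'-b\rangle=\varepsilon\log\int e^{\langle v_{b'},z\rangle}p(z)\,dz .
$$
Consider an arc $b\to b'$, and write $v=v_{b'}$. The last integral is then less than $e^8$. In the variable $z$, the density $\rho_{b'}$ becomes a log-concave density $p'$ proportional to $e^{\langle v,z\rangle}p$. Thus
$$
p'(z)\ge e^{-8}e^{\langle v,z\rangle}p(z). \tag{10}
$$

*Bound on $v$.* Assume $v\ne0$. Under $p$, the variable $\langle v,z\rangle/|v|$ is log-concave, centered, and of variance one. It exceeds $1/5$ with probability at least $1/e-1/5>e^{-2}$. Integrating (10) gives $|v|\le50$.

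*Bound on $z_{b'}$.* Fix a unit vector $w$. Let $m$ and $s$ be the mean and the standard deviation of $\langle w,z\rangle$ under $p'$. Under $p$, the event
$$
\{\langle v,z\rangle\ge0,\ |\langle w,z\rangle|\le2\}
$$
has probability at least $1/e-1/4>e^{-3}$. By (10), the event $\{|\langle w,z\rangle|\le2\}$ has probability at least $e^{-11}$ under $p'$. The bound on the density gives $s\le4e^{11}$. Chebyshev's inequality then gives $|m|\le2+e^{11/2}s$.

Let $t=1/(k+1)$. By log-concavity and (9), applied to $b'$, we have
$$
p'\big((1-t)z+tz_{b'}\big)\ge e^{-t}p'(z)\qquad\text{for all } z.
$$
So, if $z$ has density $p'$, the point $\tilde z=(1-t)z+tz_{b'}$ has density at most $e^t(1-t)^{-k}p'\le e^2p'$. Consequently,
$$
t^2\big(\langle w,z_{b'}\rangle-m\big)^2=\big(\mathbb E\langle w,\tilde z\rangle-m\big)^2\le\mathbb E\big(\langle w,\tilde z\rangle-m\big)^2\le e^2s^2 .
$$
Since $w$ is arbitrary, $|z_{b'}|\le Ck$.

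*Counting.* We use Minty's parametrization [21]. To each out-neighbour $b'$ of $b$, associate the point
$$
\omega_{b'}=\sqrt k\,v_{b'}+z_{b'}/\sqrt k .
$$
These points lie in a ball of radius $C\sqrt k$. For two distinct out-neighbours, (8) gives
$$
|\omega_{b'}-\omega_{b''}|^2\ge4\langle v_{b'}-v_{b''},z_{b'}-z_{b''}\rangle=\frac4\varepsilon\langle b'-b'',\mu_{b'}-\mu_{b''}\rangle\ge\frac12 .
$$
Comparing volumes in $\mathbb R^k$ shows that there are at most $(Ck)^{k/2}$ out-neighbours. □

**Theorem 3 (Largest gap first)** *Assume that $B$ lies in an affine space of dimension $k\ge1$. For every admissible $F$ and every solver, the number of scenarios solved under rule G is at most $(Ck)^{k/2}\kappa(B,8\varepsilon)$.*

*Proof* Number the solved scenarios $b_1,b_2,\dots$ in the order of their solution; they are distinct. We set $b_1$ aside. For $j\ge2$, let $\underline\varphi_j$ and $\overline\varphi_j$ be the bounds just before $b_j$ is solved. Let $\Delta_j>\varepsilon$ be the gap of $b_j$ at that time. It is the largest gap in the whole list, so
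$$
\overline\varphi_j(b)\le\varphi(b)+\Delta_j\qquad\text{for all } b\in B. \tag{11}
$$
We split the indices $j\ge2$ into two classes, and check (8) in each class with $a_b=\varphi(b)$.

*First class:* $\varphi(b_j)-\underline\varphi_j(b_j)>3\varepsilon/8$. Take for $\mu_j$ the price $\lambda_j$ of (1). The first condition in (8) follows from (1). For $i<j$ in this class, (1) also gives
$$
\begin{aligned}
\varphi(b_i)+\langle\mu_i,b_j-b_i\rangle-\varepsilon/8&\le\underline\varphi_j(b_j)<\varphi(b_j)-3\varepsilon/8,\\
\varphi(b_j)+\langle\mu_j,b_i-b_j\rangle-\varepsilon/8&\le\varphi(b_i).
\end{aligned}
$$
Adding these inequalities yields $\langle\mu_j-\mu_i,b_j-b_i\rangle\ge\varepsilon/8$.

*Second class:* $\varphi(b_j)-\underline\varphi_j(b_j)\le3\varepsilon/8$. Then $\overline\varphi_j(b_j)\ge\varphi(b_j)+\Delta_j-3\varepsilon/8$. Take for $\mu_j\in\mathbb B$ a subgradient of $\overline\varphi_j$ at $b_j$. For all $b$,
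$$
\varphi(b_j)+\langle\mu_j,b-b_j\rangle\le\overline\varphi_j(b)-\Delta_j+3\varepsilon/8. \tag{12}
$$
For $b\in B$, the right-hand side is at most $\varphi(b)+3\varepsilon/8$ by (11). This proves the first condition in (8).

For $i<j$ in this class, use (12) at $b=b_i$, together with $\overline\varphi_j(b_i)\le\varphi(b_i)+\varepsilon/8$ and $\Delta_j>\varepsilon$. Use also the bound just proved, for the index $i$ at $b=b_j$. We obtain
$$
\begin{aligned}
\varphi(b_j)+\langle\mu_j,b_i-b_j\rangle&\le\varphi(b_i)-\varepsilon/2,\\
\varphi(b_i)+\langle\mu_i,b_j-b_i\rangle&\le\varphi(b_j)+3\varepsilon/8 .
\end{aligned}
$$
Adding these inequalities yields again $\langle\mu_j-\mu_i,b_j-b_i\rangle\ge\varepsilon/8$.

Conditions (3) and (8) involve only differences of scenarios. We can therefore project the slopes on the direction of the affine space, and identify this space with $\mathbb R^k$. Proposition 1 then bounds the size of each class. □

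Combining the three theorems with (2) gives our main result.

**Corollary 1 (Complexity of a list)** *Let $B\subset\mathbb B$ be a list of $S$ scenarios in an affine space of dimension $k\ge1$, and let $n=\kappa(B,\varepsilon/3)$. If $d\ge k+\varepsilon^{-2}$, then*
$$
\frac{\kappa(B,8\varepsilon)}{192\,\varepsilon^2}\ \le\ Q(B,\varepsilon)\ \le\ \frac{C}{\varepsilon^2}\,\min\Big\{(Ck)^{k/2}\kappa(B,8\varepsilon),\ \ n\log\frac{eS}n\Big\}.
$$
*If instead $d\ge2k$, the same bounds hold with $\varepsilon^{-2}$ replaced by $\min\{d,\varepsilon^{-2}\}$, and with an additional factor $\log(1/\varepsilon)$ in the upper bound.*

The upper bounds are attained by the algorithm of section 3.2, whose only way of sharing information between scenarios is to keep the bundle.

## 5 Application to load models

*Lists that allow no saving.* The choice $h_b=|b|^2/2$ and $\mu_b=b$ shows that points of $\mathbb B$ at mutual distances at least $\sqrt{2\gamma}$ are $\gamma$-exposed. Suppose that the scenarios are at mutual distances at least $4\sqrt\varepsilon$ and that $d\ge k+\varepsilon^{-2}$. Then $Q(B,\varepsilon)$ is of order $S/\varepsilon^2$, with absolute constants. In the worst case, solving each scenario from scratch is optimal.

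*One-parameter loads.* When the loads are multiples of one profile added to a forecast, exposed sets have an exact description.

**Proposition 2 (Collinear scenarios)** *Points on a line, with consecutive distances $g_1,\dots,g_{n-1}>0$, are $\gamma$-exposed if and only if $\sum_i1/g_i\le1/\gamma$. In particular, a list in a segment of length $\Lambda$ satisfies $\kappa(B,\gamma)\le1+\sqrt{\Lambda/\gamma}$.*

*Proof* We may take the slopes along the line, in $[-1,1]$. By (4), $\mu_{i+1}-\mu_i\ge2\gamma/g_i$, so the condition is necessary. Conversely, set
$$
\mu_1=-1,\qquad \mu_{i+1}=\mu_i+2\gamma/g_i,\qquad h_{i+1}=h_i+g_i(\mu_i+\mu_{i+1})/2 .
$$
Then (3) holds with equality for neighbours, and it holds for the other pairs because the slopes increase. The last claim follows from $\sum_i1/g_i\ge(n-1)^2/\Lambda$. □

Thus $S$ equally spaced scenarios at distance $\gamma$ have $\kappa(B,\gamma)$ of order $\sqrt S$, whereas the distances $g_i=2\gamma i^2$ give $\kappa(B,\gamma)=S$. The cost is therefore not determined by the number of scenarios that are distinct at the given accuracy.

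*Correlated loads.* The loads of [26] are Gaussian, so it is natural to consider scenarios in a confidence ellipsoid. The following estimate is an anisotropic form of the classical packing bound [5, 10].

**Proposition 3 (Scenarios in an ellipsoid)** *If $B$ lies in an ellipsoid with semi-axes $s_1,\dots,s_k$, then*
$$
\kappa(B,\gamma)\le\prod_{i\in I}4\sqrt{s_i/\gamma},\qquad I:=\{i:s_i\ge\gamma/4\}.
$$

*Proof* Use coordinates along the axes, centered at the center of the ellipsoid, and consider a $\gamma$-exposed set. The coordinates outside $I$ contribute less than $\gamma$ to the left-hand side of (4), so those in $I$ contribute more than $\gamma$. If $I$ is empty, the set therefore has at most one point. Otherwise, the points
$$
\big(b^{(i)}/\sqrt{s_i}+\sqrt{s_i}\,\mu_b^{(i)}\big)_{i\in I}
$$
are at mutual distances greater than $2\sqrt\gamma$. They lie in $2\mathcal E$, where $\mathcal E$ is the ellipsoid with semi-axes $(\sqrt{s_i})_{i\in I}$. The balls of radius $\sqrt\gamma$ around them are disjoint and contained in $4\mathcal E$. Comparing volumes gives the result. □

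*Sampled scenarios.* Suppose that the scenarios are independent draws from one distribution on a set $\Omega\subset\mathbb B$. Their order is then already uniformly random, so Theorem 2 applies when they are treated as they arrive. The probability that the next scenario must be solved does not increase with time, since gaps do not increase. With $n=\min\{S,\kappa(\Omega,\varepsilon/3)\}$, we get
$$
\mathbb P(\text{the $S$-th scenario needs an oracle call})\le\frac{Cn\log(eS/n)}S .
$$
By Proposition 3, $n$ is bounded independently of $S$. This agrees qualitatively with the decrease reported in [26]. Our worst-case constants are large, however, and do not predict the figures observed there.

## 6 Conclusion

We have identified the property of a scenario list that governs the worst-case benefit of hot-starting: the size of its largest exposed subset. When the loads vary in a space of fixed dimension $k$ and the dual dimension is at least $k+\varepsilon^{-2}$, keeping the bundle and treating the largest gap first is optimal within a constant factor, for every list. Under the same condition on the dual dimension, random order is optimal for any $k$, within a logarithmic factor and a constant change of margin.

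We do not know whether $O(\kappa(B,c\varepsilon)/\varepsilon^2)$ calls always suffice, with absolute constants. Our analysis also assumes that all cuts are kept and that every scenario is solved to the same accuracy. Limited memory, as used in the experiments of [26], and accuracy required only in expectation call for a separate study.
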